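# Minimax Rates for Autonomous Exploration without Enlarging the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration, an agent must learn to reach each of the $S_L$ states that are incrementally reachable at expected cost $L$. Cai, Ma and Du (2022) solve this problem at cost $\widetilde O(LS_{2L}A/\varepsilon^2)$, prove a lower bound of $\Omega(LS_LA/\varepsilon^2)$, and ask whether the lower bound can be attained. We show that it cannot, even under a promise that $S_L\le S$, and we determine the true minimax cost in two regimes. When $L/c_{\min}$ is large, where $c_{\min}$ is the minimum cost of a step, it is $\widetilde\Theta\big(L^2(A-1)^{S-1}/(c_{\min}\varepsilon^2)\big)$, so random search over policies is optimal. When the number of actions $A$ is large, it is $A^{3S/5+O(1)}$. We also prove a lower bound for general growth profiles of the controllable sets, which quantifies how far the radius $2L$ can be reduced.

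## 1 Introduction

An agent in a very large environment can only hope to master a neighbourhood of its initial state. The autonomous exploration (AX) problem of Lim & Auer (2012) makes this precise. The agent must find a policy of expected cost at most $(1+\varepsilon)L$ for every *incrementally $L$-controllable* state, meaning a state that can be reached at cost $L$ using only previously controlled states.

Incrementality is meant to make the cost of learning depend on the number $S_L$ of these states. However, every general guarantee in the literature depends on $S_{L'}$ for some $L'>L$. We ask what AX costs without this enlargement, and how small the enlargement can be.

**Related Work.** The bounds for UcbExplore (Lim & Auer, 2012) and DisCo (Tarbouriech et al., 2020) are polynomial in $S_{(1+\varepsilon)L}$. Cai et al. (2022) introduced VALAE, whose leading term is $LS_{2L}A/\varepsilon^2$. They proved a lower bound of $\Omega(LSA/\varepsilon^2)$ over MDPs with $S_L\le S$, and posed the problem of replacing $S_{2L}$ by $S_L$. Chen et al. (2023) achieved this under an identifiability assumption that forces $S_L=S_{(1+\varepsilon)L}$. Without the assumption, their bound depends on $S_{(1+\varepsilon)L}$ and a branching factor $\Gamma$. To our knowledge, no stronger lower bound for AX has been published.

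The closest negative result is Proposition 4 of Lim & Auer (2012). It shows that finding the *non-incrementally* controllable states can take exponential time, which is why they introduced incrementality. We show that exponential hardness survives this restriction. Chen et al. (2023, Lemma 43) show that $S_{2L}$ can be exponentially larger than $S_{(1+\varepsilon)L}$, but their example is not a lower bound on cost. It has also been remarked that the set of states within distance $L$ may be hard to identify exactly (Tarbouriech et al., 2022). This does not settle the question, because AX allows the agent to output any superset.

| Result | Promise | Cost |
|---|---|---|
| Cai et al. (2022) | none | $\widetilde O(LS_{2L}A/\varepsilon^2)$ |
| Chen et al. (2023) | unit costs | $\widetilde O(LS_{(1+\varepsilon)L}\Gamma A/\varepsilon^2)$ |
| Cai et al. (2022) | $S_L\le S$ | $\Omega(LSA/\varepsilon^2)$ |
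| **Thms. 3.1, 4.1** (large $L/c_{\min}$) | $S_L\le S$ | $\widetilde\Theta\big(L^2(A-1)^{S-1}/(c_{\min}\varepsilon^2)\big)$ |
| **Thms. 3.2, 4.2** ($A\to\infty$) | $S_L\le S$ | $A^{3S/5+O(1)}$ |
| **Thm. 4.3** | $S_{(1+\eta)L}\le f(\eta)$ for all $\eta$ | $\Omega\big(LA\inf_{\eta\le\varepsilon}f(\eta)/\eta^2\big)$ |

*Table 1: Earlier bounds (leading terms only) and ours. The theorems give the parameter ranges.*

### 1.1 Contributions

1. We answer the question of Cai et al. negatively and find the minimax rate for large $L/c_{\min}$. Three controllable states already force a cost that is quadratic in $L$, quadratic in $A$, and inversely proportional to $c_{\min}$.
2. We show that the minimax cost is exponential in $S$. For large $A$, we determine its exponent, $3S/5$, up to an additive constant.
3. We give a lower bound for general growth profiles. It implies that the leading term of VALAE is optimal even when $S_L$ is only logarithmic in $S_{2L}$.

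### 1.2 Main Difficulties and Technique Overview

**Hiding the Controllable Set.** A state at distance exactly $L$ looks like one slightly further away. This ambiguity is not easy to repeat along a path, because a state through which the agent *must* pass is strictly closer than the states behind it. Our constructions provide a way around each ambiguous state. They hide one short controllable trail among exponentially many trails that narrowly fail to be controllable.

**Counting the Possible Trails.** The same obstruction helps the agent. Given the states before it, a cut vertex of a trail has at most $S$ possible identities. Between two cut vertices, there is either an edge or a pair of disjoint paths. An entropy argument then shows that five states can hide at most three choices of action. Our second construction attains this ratio.

## 2 Preliminaries

**Markov Decision Process.** We use the model of Cai et al. (2022). There is a finite state space $\mathcal S$ of arbitrary size, an initial state $s_0$, and $A$ actions. Transitions $P$ and costs are unknown, and each cost lies in $[c_{\min},1]$. The action RESET leads to $s_0$ at a fixed cost.

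Let $V_g^\pi(s)$ be the expected cost for policy $\pi$ to reach $g$ from $s$. A policy is *restricted on* $X$ if it plays RESET outside $X$, and $V^*_{X,g}$ is the optimal value over such policies. When finite, this value is attained at all states by one deterministic stationary policy (Bertsekas & Tsitsiklis, 1991). Because of RESET, $\|V^*_{X,g}\|_\infty\le V^*_{X,g}(s_0)+1$.

**Notations.** Throughout, $L\ge1$ and
$$c=c_{\min},\qquad H=L/c,\qquad B=A-1.$$
Constants in $O$ and $\Omega$ are absolute.

**Incrementally Controllable States.** Start from $X=\{s_0\}$, and keep adding any state $y$ with $V^*_{X,y}(s_0)\le\ell$. The result is $\mathcal S_\ell^\to$, of size $S_\ell$. Call $X\ni s_0$ *$\ell$-closed* if $V^*_{X,y}(s_0)>\ell$ for all $y\notin X$. Then $\mathcal S_\ell^\to$ is the smallest $\ell$-closed set. This agrees with the original definition by partial orders (Chen et al., 2023, Lemma 1).

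**Autonomous Exploration.** An algorithm interacts with the MDP, stops, and outputs a set $\mathcal K$ and policies $\{\pi_g\}_{g\in\mathcal K}$. It is *PAC* on an MDP if, with probability at least $1-\delta$,
$$\mathcal S_L^\to\subseteq\mathcal K\qquad\text{and}\qquad V_g^{\pi_g}(s_0)\le(1+\varepsilon)L\quad\text{for all }g\in\mathcal S_L^\to .$$
For a class $\mathfrak M$, the *minimax cost* $\mathsf C(\mathfrak M)$ is the infimum, over algorithms that are PAC on all of $\mathfrak M$, of the worst-case expected cumulative cost. Our main class is that of Cai et al., with no cap on $|\mathcal S|$:
$$\mathfrak M(L,S)=\{M:S_L\le S\}.$$

Our lower bounds allow randomized, history-dependent output policies, while our algorithms output deterministic stationary ones. The lower bounds also apply to high-probability cost guarantees, since an algorithm can be halted when it exceeds its budget.

### 2.1 Review of Prior Algorithms

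DisCo grows a set of known states. It samples all actions at known states and admits any state that appears to be within distance $L$. Our second algorithm adds a pruning rule to this scheme.

We use two earlier guarantees, only to discuss tightness in Sect. 4. Both hold with probability $1-\delta$ and hide logarithmic factors, including $\ln|\mathcal S|$.

- VALAE solves AX at cost $\widetilde O(LNA/\varepsilon^2+LN^2A/\varepsilon+L^3N^2A/c^2)$, where $N=S_{2L}$ (Cai et al., 2022).
- For unit costs, LASD solves AX at cost $\widetilde O(LN\Gamma A/\varepsilon^2+LN^2A/\varepsilon+L^3N^2A)$, where $N=S_{(1+\varepsilon)L}$ and $\Gamma$ bounds the number of successors of a state-action pair (Chen et al., 2023, Theorem 1).

## 3 Algorithms and Sample Complexity Bounds

In this section, $S,A\ge2$ and $\varepsilon,\delta\in(0,1)$. Both algorithms know $S$, and neither is meant to be computationally efficient.

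### 3.1 Random Policy Search

The first algorithm reuses random trajectories to evaluate many policies, an idea due to Kearns et al. (1999). Set
$$u=\lceil2\log_2(200S/\varepsilon)\rceil,\qquad \Lambda=7Lu,\qquad \zeta=\frac{\varepsilon}{200Su},\qquad K=\lceil\Lambda/c\rceil.$$

A *probe* draws a uniformly random map from states to non-RESET actions, follows it from $s_0$ until the cost reaches $\Lambda$, and resets.

A *candidate* $(X,\pi,g)$ consists of a set $X\ni s_0$ with $|X|<S$, a goal $g\notin X$, and a deterministic stationary policy $\pi$ that plays RESET exactly outside $X$. A *run* of the candidate follows $\pi$ from $s_0$ until it hits $g$ or its cost reaches $\Lambda$.

A probe *agrees* with a candidate if its map equals $\pi$ on $X$. This has probability at least $B^{1-S}$. To simulate a run, cut each agreeing probe at its first exit from $X$ and join the pieces by RESETs. Each piece costs at least $c$, so $K$ agreeing probes suffice.

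> **Algorithm 1**
>
> 1. Make $\lceil2KB^{S-1}\ln(3S/\delta)\rceil$ probes, and let $\mathcal U$ be the set of states seen.
> 2. Set $Q=(|\mathcal U|A)^S$ and $n=\lceil\ln(6(S+1)Q/\delta)/(2\zeta^2)\rceil$. Make $2nKB^{S-1}$ new probes.
> 3. For each candidate with $X\cup\{g\}\subseteq\mathcal U$, simulate $n$ runs from the first $nK$ new probes that agree with it. Accept it if:
>    - the mean cost is at most $(1+\varepsilon/2)L$;
>    - at most $2\zeta n$ runs miss $g$;
>    - every $x\in X$ is visited in at least $7\zeta n$ runs.
> 4. Output $s_0$ and every goal with an accepted candidate, together with one accepted policy for each.

**Theorem 3.1.** *Alg. 1 is PAC on $\mathfrak M(L,S)$, and its cost is always*
$$O\left(\frac{L^2(A-1)^{S-1}}{c_{\min}\,\varepsilon^2}\;S^4\ln^5\frac{SAH}{\varepsilon\delta}\right).$$

### 3.2 DisCo with Pruning

A set $X$ cannot lie inside $\mathcal S_L^\to$ if it clearly controls more than $S$ states. The second algorithm ignores such sets. Let $\xi=\varepsilon/(12H)$ and $\zeta'=\xi/(8SH)$, and write $\widehat V$ for values in the empirical model.

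> **Algorithm 2**
>
> 1. Start with $\mathcal K=\{s_0\}$. When the $i$-th state $s$ joins $\mathcal K$, use $\pi_s$ to collect $n_i=\lceil2\zeta'^{-2}\ln(16Ai^2/\delta)\rceil$ fresh samples of each action at $s$.
> 2. Admit a state $g\notin\mathcal K$ if some $X\subseteq\mathcal K$ with $|X|<S$ satisfies
> $$\widehat V^*_{X,g}(s_0)\le(1+\xi)L,\qquad \big|\{y:\widehat V^*_{X,y}(s_0)\le L/(1+\xi)\}\big|\le S.$$
> Let $\pi_g$ be the policy attaining $\widehat V^*_{X,g}$.
> 3. Stop when no state can be admitted, or when the budget given in App. C.2 is exceeded.

**Theorem 3.2.** *Alg. 2 is PAC on $\mathfrak M(L,S)$, and its cost is always at most*
$$(SH)^{O(S)}\,A^{3S/5+1}\,\frac{L}{\varepsilon^2}\ln\frac A\delta .$$

The proof rests on a structural fact. Call $g\ne s_0$ *plausible* if some set $X\not\ni g$ with $|X|<S$ satisfies
$$V^*_{X,g}(s_0)\le L+c/4\quad\text{and}\quad|T(X)|\le S,\qquad\text{where }T(X)=\{y:V^*_{X,y}(s_0)\le L-c/4\}.$$

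**Lemma 3.3.** *Every MDP has at most $(SH)^{O(S)}A^{3S/5}$ plausible states.*

## 4 Minimax Lower Bounds for Autonomous Exploration

In this section, $H\ge100$, $0<\varepsilon\le1/100$ and $0<\delta\le1/16$.

**Theorem 4.1.** *Let $A,S\ge3$ and $(S-3)(A-1)^{S-3}\le H$. Then*
$$\mathsf C(\mathfrak M(L,S))=\Omega\left(\frac{L^2(A-1)^{S-1}}{c_{\min}\,\varepsilon^2}\ln\frac1\delta\right).$$

The hypothesis gives $S\le3+\log_2H$, so Thm. 3.1 matches this bound up to logarithmic factors. For $S=3$, the hypothesis holds for every $A\ge 3$.

**Theorem 4.2.** *Let $A\ge7$ and $3\le S\le H/8$. Then*
$$\mathsf C(\mathfrak M(L,S))=\Omega\left(\Big\lfloor\frac{A-1}3\Big\rfloor^{3\lfloor(S-3)/5\rfloor}\,\frac{LA}{\varepsilon^2}\ln\frac1\delta\right).$$

Fix the other parameters and let $A\to\infty$. By Thms. 3.2 and 4.2, every limit point of $\log_A\mathsf C(\mathfrak M(L,S))$ lies in
$$\left[\frac{3S}5-\frac{16}5,\ \frac{3S}5+1\right].$$
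The hard MDPs have $\ln|\mathcal S|=O(S\ln A)$. Hence, even with unit costs, no algorithm has cost polynomial in $L$, $S_L$, $A$, $1/\varepsilon$ and $\ln|\mathcal S|$.

We next allow the radius to grow. For a nondecreasing function $f:[0,\infty)\to[1,\infty]$, define
$$\mathfrak M_f=\{M:S_{(1+\eta)L}\le f(\eta)\text{ for all }\eta\ge0\},\qquad N_f=\inf_{0<\eta\le\varepsilon}\frac{\varepsilon^2}{\eta^2}f(\eta).$$

**Theorem 4.3.** *Let $A\ge7$, $H\ge36\log_2N_f$ and $f(0)\ge10\log_2N_f+6$. Then*
$$\mathsf C(\mathfrak M_f)=\Omega\left(\frac{LN_fA}{\varepsilon^2}\ln\frac1\delta\right).$$
*This holds even among MDPs with at most two successors per state-action pair.*

Two special cases are worth stating, each under the logarithmic conditions of the theorem.

- **The factor $S_{2L}$ is necessary.** Take $f(0)=S$ and $f(\eta)=N$ for $\eta>0$. Then $N_f=N$, even for $S=O(\ln N)$, and VALAE matches the bound once $\varepsilon\le1/(HN)$. The hard MDPs have $S_\ell=1$ for $\ell<2L/3$. With $N=L^d$, they therefore satisfy the polynomial growth condition $S_\ell\le(3\ell/2)^d$ for all $\ell\ge1$.
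- **Enlarging the radius by only $\eta\le\varepsilon$ costs $1/\eta^2$.** Take $f=S$ on $[0,\eta]$ and $f=\infty$ beyond. The bound becomes $\Omega(LSA/\eta^2)$. So a guarantee of order $LS_{(1+\eta)L}A/\varepsilon^2$ requires $\eta=\Omega(\varepsilon)$.

For unit costs and bounded $\Gamma$, Thm. 4.3 is tight up to logarithms whenever the infimum is attained, up to a constant, at some $\eta\le1/(Lf(\eta))$. To see this, run LASD with accuracy $\eta$.

### 4.1 Proof Sketch

Take unit costs. For Thm. 4.1 with $S=3$, the actions at $s_0$ scatter the agent over $\Theta(LA)$ states. One of these is at distance exactly $L$, and the rest are imperceptibly further. The goal $g$ is almost controllable directly from $s_0$. One action at the hidden state closes the gap, and the output policy must exploit it. There are $\Theta(LA^2)$ pairs to examine, each at cost $\Theta(L/\varepsilon^2)$. For larger $S$, we replace each scattered state by a tree. Small direct transitions from $s_0$ keep all tree nodes at distance about $L$.

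For Thms. 4.2 and 4.3, we stack the gadget of Fig. 1.

```
          +--1/2--> x1 --e---> u1 --e'--+
v --a-->  |                             +--> (v, a, e, e')
          +--1/2--> x2 --e'--> u2 --e---+
```
*Figure 1: Five new states encode three choices $a,e,e'$.*

Each middle state receives only half of the probability, which is too little to control it. Separate test actions place it at distance exactly $L$ if it lies on the hidden trail, and slightly further otherwise. The state on the right is controllable only when both of its predecessors are. For Thm. 4.3, the margin by which the other states fail grows geometrically with depth, so that all depths are equally costly to examine.

## 5 Conclusion

The rate $LS_LA/\varepsilon^2$ is unattainable in general, and the enlarged radius in existing guarantees is what makes AX tractable. Two questions remain. For fixed $A\ge7$ and $\ln H\ll S\le H/8$, our bounds give an exponent linear in $S$ but do not determine its constant. We have also shown Thm. 4.3 to be tight only in the ranges stated after it.

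## A Basic Tools

**Stretches.** Suppose a stationary policy has $\|V_g^\pi\|_\infty\le3L$. Cut its trajectory into *stretches*, each ending when $g$ is hit or its own cost reaches $6L$. A stretch costs less than $7L$. By Markov's inequality, it hits $g$ with conditional probability at least $1/2$.

**Conventions for the lower bounds.** In our hard MDPs, every step costs $c$. We rescale to unit costs and radius $H$, bound the expected number of steps $\tau$, and multiply by $c$. Any action that we do not describe acts as RESET.

A *$D$-move to $y$* goes to $y$ with probability $1/D$ and otherwise stays in place. Cai et al. use such moves at the leaves of their hard MDP. Bounding the KL divergence by the $\chi^2$ divergence gives, for $H/4\le D\le D'$,
$$\mathrm{kl}(1/D',1/D)\le\frac{(D'-D)^2}{D'^2(D-1)}\le\frac{128(D'-D)^2}{H^3}.\tag{1}$$

The next lemma is the standard change-of-measure argument.

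**Lemma A.1.** *Let $M_0$ and $\{M_\theta\}_{\theta\in\Theta}$ be unit-cost MDPs on the same states, with $g\in\mathcal S_H^\to$ in every $M_\theta$. Suppose $\Theta$ is partitioned into classes of size at least two, and no policy has $V_g^\pi(s_0)\le(1+\varepsilon)H$ in two MDPs of one class. Put*
$$\kappa=\max_{s,a}\frac1{|\Theta|}\sum_\theta\mathrm{KL}\big(P_0(\cdot|s,a),P_\theta(\cdot|s,a)\big).$$
*Then any algorithm that is PAC on every $M_\theta$ has $\mathbb E_0[\tau]\ge\ln(1/\delta)/(4\kappa)$.*

*Proof.* We may assume that $\kappa$ and $\mathbb E_0[\tau]$ are finite. Let $E_\theta$ be the event that the algorithm outputs a policy for $g$ whose value in $M_\theta$ is at most $(1+\varepsilon)H$. Then $\mathbb P_\theta(E_\theta)\ge1-\delta$. These events are disjoint within a class, so the average of $\mathbb P_0(E_\theta)$ is at most $1/2$.

Let $N_{s,a}$ count the uses of $(s,a)$. The chain rule and data processing (Domingues et al., 2021, Lemma 5; Garivier et al., 2019, Lemma 1) give
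$$\sum_{s,a}\mathbb E_0[N_{s,a}]\,\mathrm{KL}\big(P_0(\cdot|s,a),P_\theta(\cdot|s,a)\big)\ge\mathrm{kl}\big(\mathbb P_0(E_\theta),\mathbb P_\theta(E_\theta)\big)\ge(1-\mathbb P_0(E_\theta))\ln\tfrac1\delta-\ln2.$$
Averaging over $\theta$ gives $\kappa\,\mathbb E_0[\tau]\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta$. ∎

The following lemma verifies the condition on classes for arbitrary policies.

**Lemma A.2.** *Let unit-cost MDPs $M,M'$ agree except at a state $v$. There, all non-RESET actions are $D_0$-moves to $g$, except for one $D_1$-move, which is a different action in $M$ and in $M'$. Suppose $2\le D_1\le D_0\le\frac32D_1$, and put $\bar D=D_1+(D_0-D_1)/4$.*

*Let $W\ge0$ satisfy $W(g)=0$, $W(v)=\bar D$, and*
$$W(s)\le1+P_{s,a}W\tag{2}$$
*for all $s\ne g$ and all $a$, except possibly the non-RESET actions at $v$. Then every policy has $V^\pi_{M,g}(s_0)+V^\pi_{M',g}(s_0)\ge2W(s_0)$.*

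*Proof.* Let $\bar P=\sqrt{PP'}$ entrywise, and put $x=1-1/D_1$ and $y=1-1/D_0$. Then
$$y\ge\sqrt{xy}\ge(2x+y)/3\ge1-1/\bar D.$$
The second inequality holds because $x\le y\le4x$, and the third because $2D_0\le3D_1$. Hence (2) holds for $\bar P$ at every $s\ne g$ and every action.

Weight each history by its action probabilities under $\pi$ and its transition weights under $\bar P$. Let $q_t$ be the total weight of the $t$-step histories that avoid $g$. Iterating (2) gives
$$W(s_0)\le\sum_{t<T}q_t+q_T\|W\|_\infty.$$
Let $\omega$ be the hitting time of $g$. Applying AM–GM to each history gives $2q_t\le\mathbb P_M(\omega>t)+\mathbb P_{M'}(\omega>t)$. If either value is infinite, there is nothing to prove. Otherwise $q_T\to0$, and summing over $t$ proves the claim. ∎

## B Proof of Thm. 3.1

For a run of a candidate, let $\mu$ be its expected cost, $q$ its probability of missing $g$, and $\rho_x$ its probability of visiting $x$. Since $2^{u/2}\ge\max\{u,200S/\varepsilon\}$, we have $2^{-u}\le\zeta$.

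**Every target has a good candidate.** Fix $g\in\mathcal S_L^\to\setminus\{s_0\}$. Among sets with $s_0\in X\subseteq\mathcal S_L^\to\setminus\{g\}$, choose one minimizing
$$V^*_{X,g}(s_0)+\frac{\varepsilon L}{4S}|X|.$$
Let $\pi$ be its optimal policy, and put $V=V_g^\pi(s_0)$. Then $\mu\le V\le(1+\varepsilon/4)L$ and $\|V_g^\pi\|_\infty\le3L$. By minimality, $\pi$ never resets inside $X$, so $(X,\pi,g)$ is a candidate. The first $u$ stretches cost less than $\Lambda$, so $q\le2^{-u}\le\zeta$.

Suppose $\pi$ visits $x\in X\setminus\{s_0\}$ before $g$ with probability $\rho\le1/2$. Resetting at $x$ gives a policy restricted on $X\setminus\{x\}$, of value at most
$$(V+\rho)/(1-\rho)\le V+6\rho L.$$
Minimality forces $\rho\ge\varepsilon/(24S)$. Hence $\rho_x\ge\varepsilon/(24S)-q\ge8\zeta$ for all $x\in X$.

**High-probability event.** A run of this candidate uses at most $K$ agreeing probes and hits $g$ with probability at least $1/2$. So a single probe sees $g$ with probability at least $B^{1-S}/(2K)$. It follows that $\mathcal S_L^\to\subseteq\mathcal U$, except with probability $\delta/3$.

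Given $\mathcal U$, there are at most $Q$ candidates. By Chernoff's bound, each has $nK$ agreeing probes, except with total probability $Qe^{-nK/4}\le\delta/3$. By Hoeffding's inequality, all estimates of $\mu/(\Lambda+1)$, $q$ and $\rho_x$ are accurate to within $\zeta$, except with probability $\delta/3$. On the remaining event, every good candidate is accepted, since $\zeta(\Lambda+1)\le\varepsilon L/4$.

**Accepted candidates are correct.** On the same event, an accepted candidate has $q\le3\zeta$ and $\rho_x\ge6\zeta$ for all $x\in X$. So a run that visits $x$ goes on to hit $g$ with probability at least $1/2$.

By the strong Markov property, from any state, $\pi$ hits $g$ within cost $\Lambda+2$ with probability at least $1/2$. Therefore $\|V_g^\pi\|_\infty\le2(\Lambda+3)$, and
$$V_g^\pi(s_0)\le\mu+2q(\Lambda+3)\le(1+\varepsilon/2)L+7\zeta(\Lambda+3)\le(1+\varepsilon)L.$$

**Cost.** Let $\iota=\ln(SAH/(\varepsilon\delta))$. A probe costs at most $\Lambda+2=O(L\iota)$ and sees at most $K+1=O(H\iota)$ states. Thus $\ln Q=O(S^2\iota)$ and $n=O(S^4\iota^3/\varepsilon^2)$. There are $O(nKB^{S-1})$ probes in total, which gives the bound. ∎

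## C Proof of Thm. 3.2

### C.1 Proof of Lem. 3.3

**A sparse graph.** Fix a plausible state $g$, a witnessing set $X$, and the optimal policy $\pi$ for $g$ restricted on $X$. Let $\vartheta=1/(12SH^2)$. For $x\in X$ and $y\in X\cup\{g\}$, draw an edge $x\to y$ if $P(y|x,\pi(x))\ge\vartheta$. Call any other transition from $X$ into $X\cup\{g\}$ *rare*.

The policy takes at most $2H$ steps in expectation, and each is rare with probability at most $S\vartheta$. So a rare transition occurs on the way to $g$ with probability at most $\rho:=1/(6H)$. Leaving $X\cup\{g\}$ only leads back to $s_0$. The graph therefore contains a path from $s_0$ to $g$.

**Blocks.** Let $s_0=w_0,w_1,\dots,w_m=g$ be the vertices common to all such paths. Every simple path from $s_0$ to $g$ meets them in the same order. For $i\ge1$, let $Y_i$ be the set of vertices reachable from $s_0$ while avoiding $w_i$, and put $Y_0=\emptyset$. Then $Y_{i-1}\cup\{w_{i-1}\}\subseteq Y_i$. Define the disjoint *blocks*
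$$Z_i=(Y_i\cup\{w_i\})\setminus(Y_{i-1}\cup\{w_{i-1}\}),\qquad\text{so that }\sum_i|Z_i|\le S-1.$$

Every edge leaving $Y_{i-1}\cup\{w_{i-1}\}$ starts at $w_{i-1}$. Consequently, $Z_i\setminus\{w_i\}$ together with $w_{i-1}$ has a spanning out-tree rooted at $w_{i-1}$. Also, every simple path from $w_{i-1}$ to $w_i$ stays in $Z_i$ after its first vertex.

No single internal vertex meets all these paths, since it would be one of the $w$'s. By Menger's theorem, there is either an edge $w_{i-1}\to w_i$, or a pair of paths from $w_{i-1}$ to $w_i$ with disjoint nonempty interiors.

**Cut vertices have few possible identities.** We claim that
$$w_i\in T(Y_i)\quad\text{and}\quad|T(Y_i)|\le S\qquad(1\le i<m).\tag{3}$$
The second part follows from $Y_i\subseteq X$.

For the first part, follow $\pi$ until it hits $w_i$ or makes a rare transition. In the latter case, reset and try again. This policy is restricted on $Y_i$. Each attempt ends at $w_i$ with probability at least $1-\rho$, and $\pi$ would then still have to pay at least $c$ to reach $g$. Therefore
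$$V^*_{Y_i,w_i}(s_0)\le\frac{L+c/4-(1-\rho)c+\rho}{1-\rho}\le L-c/4,$$
where we used $\rho(L+2)\le c/2$. This proves (3).

**Entropy.** For each plausible $g$, fix the objects above and number the vertices. Record, in terms of these numbers, the blocks, the $w_i$, the out-trees and the chosen paths. There are $S^{O(S)}$ possible records.

Fix a record, and draw $g$ uniformly among the plausible states having that record. Each numbered vertex is now a random state. Let $\mathrm{Ent}$ denote entropy in base $A$, and set
$$G_i=\mathrm{Ent}(w_i\mid w_{i-1}),\qquad F_i=\mathrm{Ent}(Z_i\mid Z_1,\dots,Z_{i-1}).$$
By the chain rule, each of $\sum_iG_i$ and $\sum_iF_i$ is at least $\mathrm{Ent}(g)$.

Fix $i$ and let $n=|Z_i|$. Write $\lesssim$ for an inequality that holds up to an additive $O(n\log_A(SH))$. Given a vertex, any $l$ specified out-neighbours have at most $A\vartheta^{-l}$ joint values, because they all arise from one action. So revealing out-neighbours of a known vertex costs one unit of entropy, up to this error. By (3), for $i<m$, revealing $w_i$ after all of $Y_i$ costs nothing, up to the same error.

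*Case 1: there is an edge $w_{i-1}\to w_i$.* Then $G_i\lesssim1$. Revealing the out-tree and then $w_i$ gives $F_i\lesssim n-1$ for $i<m$, and $F_m\lesssim n$.

*Case 2: there are two paths, with interiors $I_1,I_2$.* By submodularity of entropy,
$$\mathrm{Ent}(I_1,I_2,w_i\mid w_{i-1})+G_i\le\sum_{l=1}^2\mathrm{Ent}(I_l,w_i\mid w_{i-1})\lesssim|I_1|+|I_2|+2.$$
Each of the other $n-1-|I_1|-|I_2|$ vertices costs one unit. Hence $F_i+G_i\lesssim n+1$, which is at most $6n/5$ for $n\ge5$.

Suppose instead that $n\in\{3,4\}$ and $i<m$. One path has a single internal vertex, so $G_i\lesssim2$. The first internal vertices of the two paths cost one unit together, and $w_i$ is free when revealed last. So $F_i\lesssim n-2$ and $F_i+G_i\lesssim n$.

In all cases, $F_i+G_i\lesssim\frac65|Z_i|$ for $i<m$, and $F_m+G_m\lesssim|Z_m|+1$. Summing over blocks gives
$$2\,\mathrm{Ent}(g)\le\tfrac65(S-1)+1+O(S\log_A(SH)).$$
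So each record accounts for at most $(SH)^{O(S)}A^{3S/5}$ states. Summing over records completes the proof. ∎

### C.2 Analysis of Alg. 2

By the DKW inequality (Massart, 1990), $n$ samples estimate all atoms of a distribution to within $\zeta'$, except with probability $2e^{-n\zeta'^2/2}$. Hoeffding's inequality gives the same for a mean cost. Hence, with probability at least $1-\delta/2$, every estimate made by the algorithm is accurate to within $\zeta'$. We work on this event.

**Simulation bound.** We use a version of the usual simulation argument (cf. Tarbouriech et al., 2020). Take $X\subseteq\mathcal K$ with $|X|<S$, and a goal $y$. Suppose the optimal restricted value $V$ in one of the two models, true or empirical, has $V(s_0)\le2L$.

Then $V\le3L$ everywhere, and $V$ is constant outside $X\cup\{y\}$. Let $c',P'$ be the costs and transitions of its policy in the other model. Away from $y$,
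$$c'+P'V\le V+4LS\zeta'=V+\xi c/2.$$
Since $c'\ge c$, this gives $(1-\xi/2)c'+P'V\le V$. By iteration, the policy has value at most $(1+\xi)V$ in the other model.

**All targets are admitted.** Suppose $g$ is the first state in the construction of $\mathcal S_L^\to$ that is missing from $\mathcal K$, and let $X$ be the set of its predecessors. The simulation bound gives $\widehat V^*_{X,g}(s_0)\le(1+\xi)L$. Moreover, every $y$ with $\widehat V^*_{X,y}(s_0)\le L/(1+\xi)$ has $V^*_{X,y}(s_0)\le L$, so it belongs to $\mathcal S_L^\to$. Thus $g$ can be admitted.

**Admitted states are plausible.** An admitted state $g$ has
$$V_g^{\pi_g}(s_0)\le(1+\xi)^2L\le L+\varepsilon c/4,$$
so its policy is accurate enough. Also, if $V^*_{X,y}(s_0)\le L-c/4$, then
$$\widehat V^*_{X,y}(s_0)\le(1+\xi)(1-3\xi)L\le L/(1+\xi).$$
Hence $|T(X)|\le S$, and $g$ is plausible.

**Cost.** Let $\bar N$ be one more than the integer bound of Lem. 3.3. At most $R=\bar NAn_{\bar N}$ samples are needed. We set the budget to $30LR$.

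While the estimates are accurate, every policy used has $\|V_g^{\pi_g}\|_\infty\le(1+\xi)((1+\xi)L+1)\le3L$. Comparing with a binomial variable, $4R$ stretches suffice to collect all samples, except with probability $e^{-R/2}\le\delta/2$. The stretches, sampled actions and resets then cost at most $28LR+2R\le30LR$. Substituting $R$ gives the theorem. ∎

## D Analysis of the Lower Bounds

### D.1 Proof of Thm. 4.1

Let $k=S-3$, $h=H+1$ and $m=\lfloor h/16\rfloor$. The hypotheses give $kB^k\le H$, $B^k\le H$ and $k\le H/10$.

Define $\beta_0=2/h$ and $h\beta_j=\sum_{i<j}\beta_i$. By induction, for $j\le k$,
$$\sum_{i\le j}\beta_i(h-j+i)=2,\qquad\sum_{i\le j}\beta_i=\frac2h\Big(1+\frac1h\Big)^j\le\frac6h.\tag{4}$$
In particular, $\beta_j\le6/h^2$ for $j\ge1$. Also set
$$D_0=h-k+2\varepsilon H,\qquad D_1=h-k-22\varepsilon H,\qquad\gamma=\frac1h\Big(2-\frac{22\varepsilon H}h\Big).$$
Then $D_1\ge0.68H$ and $D_0\le\frac32D_1$.

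**The construction.** The states are $s_0$, $g$, $\lceil h\rceil$ dummy states, and $\lfloor B/2\rfloor$ groups of $m$ complete $B$-ary trees of depth $k$. At an inner node, the $B$ actions lead deterministically to its children. At a leaf, they are $D_0$-moves to $g$.

Each node is either *open* or *shut*. Fix a small $\nu>0$. For each group, $s_0$ has two actions:

- The *test* leads to each depth-$j$ node of the group with probability $\beta_j$ if the node is open, and $(1-\nu)\beta_j$ if it is shut.
- The *route* leads to each root of the group with probability $1/h$, and to $g$ with probability $\gamma$.

The remaining probability is spread uniformly over the dummy states. It is at least $1/8$, because $m(2/h+12B^k/h^2)\le7/8$ and $m/h+\gamma\le7/8$.

In $M_0$, all nodes are shut. An index $\theta$ consists of a leaf and an action. In $M_\theta$, the leaf and its ancestors are open, and the chosen action is a $D_1$-move. Indices with the same leaf form a class. Note that $|\Theta|=\Omega(HB^{k+2})$.

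**The controllable set.** Fix a target $y$ and a deterministic stationary policy that plays a test or a route at $s_0$. Consider one excursion from $s_0$, ending at $y$ or on return to $s_0$. Let $p$ be its probability of hitting $y$, and $z$ its expected number of non-RESET actions at tree nodes. Its expected length is $2-p+z$. By renewal,
$$V_y^\pi(s_0)\le H\iff hp-z\ge2.\tag{5}$$

For a dummy state, $hp\le1$. Now let $y$ be a depth-$j$ node, with path $v_0,\dots,v_j=y$ from its root. Landing at $v_i$ contributes at most $h-j+i$ to $hp-z$, and landing elsewhere contributes at most zero. Both bounds are attained by the policy that descends this path and resets elsewhere.

Under a route, the total is at most $1$. Under a test, by (4), it is less than $2$ if $y$ is shut, and it can equal $2$ if the whole path is open. So the incrementally $H$-controllable nodes are exactly the open ones.

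In $M_\theta$, play the route, descend the open path, and use the chosen action, resetting elsewhere. For the target $g$, this gives
$$hp-z=h\gamma+(h-k-D_1)/h=2.$$
Thus $g\in\mathcal S_H^\to$ and $S_H=k+3=S$. In $M_0$, we have $S_H\le2$.

**No policy serves two MDPs of a class.** Let $h'=h+2\varepsilon H$. Define $W(g)=0$, $W(s_0)=h'-1$, and $W=h'$ on dummy states. On a depth-$j$ node $v$, set
$$W(v)=h'-j-18\varepsilon H\cdot\mathbf 1[v\text{ is open}].$$
Then $W=D_0$ at shut leaves and $W=\bar D$ at the open leaf. Inequality (2) holds for resets because $W\le h'$. It holds at inner nodes because a shut node has no open child, and it holds with equality for the moves at shut leaves.

For a test or route at $s_0$, inequality (2) reads $\mathbb E[h'-W(s')]\le2$. For a route, the left side is at most
$$h'\gamma+\frac{18\varepsilon H}h\le2+(-22+4+18)\frac{\varepsilon H}h=2.$$
For a test, it is at most
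$$m\sum_jjB^j\beta_j+18\varepsilon H\sum_j\beta_j\le\frac{3kB^k}{4h}+108\varepsilon<2.$$
Since $W(s_0)=(1+2\varepsilon)H$, Lem. A.2 gives the condition on classes.

**The information bound.** The divergence at each test tends to zero as $\nu\to0$. Each leaf action differs from $M_0$ for exactly one $\theta$. By (1), for small enough $\nu$, we have $\kappa=O(\varepsilon^2/(H|\Theta|))$. Lem. A.1 now gives
$$\mathbb E_0[\tau]=\Omega\big(H^2B^{S-1}\varepsilon^{-2}\ln(1/\delta)\big).$$
Multiplying by $c$ proves the theorem. ∎

### D.2 The Two-Lane Construction

Choose integers $0\le k\le H/36$, $1\le b\le B/3$ and $1\le b'\le B/2$, and positive margins $\eta_0,\dots,\eta_{k-1}$ and $\nu$. Put
$$r=\Big\lfloor\frac B{3b}\Big\rfloor,\qquad t_j=\frac{2H}3+3j,\qquad d_j=H-t_j\in\Big[\frac H4,\frac H3\Big].$$

There are $m_j=(bb'^2)^j$ *hubs* at level $j$, for $0\le j\le k$. At $s_0$, every non-RESET action is a $t_0$-move to the level-$0$ hub $v_0$.

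For each hub $v$ at level $j<k$ and each $a\in[b]$, there is a level-$j$ *cell* $(v,a)$. It contains states $x^1,x^2$, states $u^1_e,u^2_e$ for $e\in[b']$, and level-$(j+1)$ hubs $(v,a,e,e')$ for $e,e'\in[b']$. Its actions are as follows.

- At $v$, a *split* leads to $x^1$ or $x^2$, each with probability $1/2$.
- At $v$, there are $r$ *entry tests* for each $x^i$. Each is a $d_j$-move to $x^i$ if open, and a $(d_j+2\eta_jH)$-move if shut.
- At $x^i$, for each $e$, one action steps deterministically to $u^i_e$. Another, the *cross test*, is a $(2d_j-3)$-move to $u_e^{3-i}$ if open, and a $(2d_j-3+\nu H)$-move if shut.
- Action $e'$ at $u^1_e$ and action $e$ at $u^2_{e'}$ both step to the hub $(v,a,e,e')$.

This uses $b(1+2r)\le B$ actions at a hub, and $2b'\le B$ at an $x$-state. At a level-$k$ hub, all $B$ actions are $(d_k+8\varepsilon H)$-moves to $g$. Every state-action pair has at most two successors.

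In $M_0$, all tests are shut. An index $\theta$ specifies a chain of hubs $v_{j+1}=(v_j,a_j,e_j,e_j')$, a number in $[r]$ for each $j<k$, and a final action at $v_k$. In $M_\theta$, we make two changes.

- In each cell $(v_j,a_j)$, we open the entry test with the specified number for each of $x^1,x^2$. We also open the cross tests leading to $u^1_{e_j}$ and $u^2_{e'_j}$.
- The final action becomes a $d_k$-move to $g$.

The *trail* of $\theta$ consists of $s_0$, $g$, the hubs $v_0,\dots,v_k$, and the four states $x^1,x^2,u^1_{e_j},u^2_{e'_j}$ of each cell $(v_j,a_j)$. It has $5k+3$ states.

**Lemma D.1.** *In $M_\theta$, the trail is contained in $\mathcal S_H^\to$. In both $M_\theta$ and $M_0$:*

1. *The trail is $H$-closed.*
2. *For $0\le\eta\le\varepsilon$, the following set is $(1+\eta)H$-closed: the union of $\{s_0,v_0,g\}$, the cells $(v_j,a_j)$, and all cells at levels $j$ with $\eta_j<\eta$.*

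*Proof.* The hub $v_0$ is reached in expected time $t_0$. Suppose that in $M_\theta$, the hub $v_j$ is reached in time $t_j$ using earlier trail states. An open entry test reaches either $x$-state in time $t_j+d_j=H$. Either $u$-state of the trail is then reached by splitting, stepping in its own lane, and using the cross test in the other lane. This takes time
$$t_j+1+\tfrac12+\tfrac12(2d_j-3)=H.\tag{6}$$
Using both lanes reaches $v_{j+1}$ in time $t_j+3=t_{j+1}$. Finally, $g$ is reached in time $t_k+d_k=H$. This proves the containment.

For closedness, define $\phi(s_0)=\phi(g)=0$. Let $\phi$ equal $t_j$ on level-$j$ hubs, and $t_j+1$ and $t_j+2$ on the $x$-states and $u$-states of level-$j$ cells. No action raises $\phi$ by more than $1$ in expectation. So reaching a level-$j$ hub from $s_0$ takes expected time at least $t_j$.

Consider a deterministic stationary policy restricted on the set in question, and a target $y$ outside that set. The target lies in some level-$j$ cell $(v,a)$ and can be reached only through $v$. If the policy splits at $v$ and one outcome leads back to $s_0$ without hitting $y$, its value is at least $2t_j\ge4H/3$. We may therefore exclude such policies.

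If the cell is disjoint from the set, then $y$ can be reached only if it is an $x$-state, and the policy must use a shut entry test. Its value is at least $(1+2\eta_j)H$. In part 2 this is the only case, and $\eta_j\ge\eta$, which proves that part.

For part 1, it remains to consider $y$ in a cell $(v_j,a_j)$ but off the trail. An entry test takes time at least $H$ to reach an $x$-state, and $y$ lies at least one step further. So we may assume that the policy splits and that both lanes lead to $y$.

- If $y$ is a $u$-state, one lane uses a shut cross test. By (6), the value exceeds $H$.
- If $y$ is a hub other than $v_{j+1}$, at most one of its two predecessors is on the trail. Both lanes must pass through that predecessor. By (6), the value is at least $H+1$. ∎

**Lemma D.2.** *For small enough $\nu$, any algorithm that is PAC on all $M_\theta$ has*
$$\mathbb E_0[\tau]=\Omega\left(HA\ln\frac1\delta\cdot\min\Big\{\frac{m_k}{\varepsilon^2},\ \min_{j<k}\frac{m_j}{\eta_j^2}\Big\}\right).$$

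*Proof.* Let a class consist of the indices that differ only in the final action. Apply Lem. A.2 with $D_1=d_k$, $D_0=d_k+8\varepsilon H\le\frac32D_1$, and $W=(1+2\varepsilon)H-\phi$ away from $g$. At level-$k$ hubs, $W=d_k+2\varepsilon H=\bar D\le D_0$, so (2) holds for the $D_0$-moves. For the other actions, (2) follows from the drift bound on $\phi$. This gives the condition on classes in Lem. A.1.

A given level-$j$ entry test is open for a fraction $1/(m_jbr)\le6/(m_jB)$ of the indices. A given final action is chosen by a fraction $1/(m_kB)$. By (1),
$$\kappa=O\left(\frac1H\max\Big\{\frac{\varepsilon^2}{m_kB},\ \max_{j<k}\frac{\eta_j^2}{m_jB},\ \nu^2\Big\}\right).$$
Take $\nu$ small and apply Lem. A.1. ∎

### D.3 Proof of Thm. 4.2

Take $k=\lfloor(S-3)/5\rfloor\le H/36$, $b=b'=\lfloor B/3\rfloor$, and $\eta_j=\varepsilon\sqrt{m_j/m_k}$. By part 1 of Lem. D.1, $M_0$ and every $M_\theta$ have $S_H\le5k+3\le S$. Since $m_k=\lfloor B/3\rfloor^{3k}$, Lem. D.2 gives the theorem after multiplying by $c$. ∎

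### D.4 Proof of Thm. 4.3

Take $b=2$ and $b'=1$. Then $m_j=2^j$, each cell has five states, and the level-$j$ cells have $10\cdot2^j$ states in total.

Put $F=N_f/\varepsilon^2$, so that $f(\eta)\ge F\eta^2$ on $[0,\varepsilon]$. Define
$$\eta_j=\sqrt{40\cdot2^j/F},$$
and let $k$ be the least $j\ge0$ with $\eta_j>\varepsilon$. Then $k\le\log_2N_f$. The hypotheses therefore give $k\le H/36$ and $5k+3\le f(0)/2$.

We check that $M_0$ and every $M_\theta$ satisfy the profile. Fix $0\le\eta\le\varepsilon$. If some level has $\eta_j<\eta$, let $J$ be the largest one. The cells at levels up to $J$ contain fewer than
$$20\cdot2^J=F\eta_J^2/2\le f(\eta)/2$$
states. Whether or not such a level exists, part 2 of Lem. D.1 gives
$$S_{(1+\eta)H}\le5k+3+f(\eta)/2\le f(\eta).$$
The same count shows that the whole MDP has at most $3+f(\varepsilon)/2\le f(\varepsilon)$ states, which covers $\eta>\varepsilon$.

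Finally, $m_j/\eta_j^2=F/40$ for $j<k$, and $m_k/\varepsilon^2>F/40$. Lem. D.2 gives $\mathbb E_0[\tau]=\Omega(HAF\ln(1/\delta))$. Multiplying by $c$ completes the proof. ∎
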